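# The Effective Sample Size Near the Breakdown Point under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary inspects $N$ observations in $\mathbb R^n$ and replaces $k=\varepsilon N$ of them, and the mean is known to lie in a star-shaped set $K$. For Gaussian noise, Peng and Neykov showed that the entropy term of the minimax squared $\ell_2$ risk is that of $N-2k$ clean observations. We study how far this extends to noise with a bounded $p$-th moment in every direction, for fixed $p\ge2$ and $1/4\le\varepsilon<1/2$, up to constants depending on $p$.

For every star-shaped $K$, we prove a lower bound whose effective sample size is only $N(1-2\varepsilon)^{1+2/p}$. It is tight for every such $K$ over sub-Gaussian scale mixtures, which include elliptical noise. Under the moment assumption alone, we find the rate for all solid, permutation-invariant $K$. This rate agrees with the lower bound when $N-2k\ge\log n$. When $N-2k=o(\log n)$, local entropy no longer determines the risk. Finally, if the noise has independent coordinates and $N-2k\ge\log n$, the effective sample size $N-2k$ is attainable for every star-shaped $K$.

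## 1 Introduction

Two explanations of a corrupted sample, each discarding $k$ points, must share $N-2k$ points. Peng and Neykov (2026) showed that this overlap governs Gaussian mean estimation: the cost of searching a constraint set is the cost of searching it with $N-2k$ clean observations. They asked what happens near the breakdown point when the noise has only finitely many moments.

A natural guess is that only the contamination term changes. We show that the entropy term changes as well. The adversary can make the overlap consist of the noisiest observations, and under heavy tails these can be noisy in every direction at once.

### 1.1 Problem Setup

**Definition 1.1 (Corruption model).** The clean data are $\tilde X_i=\mu+\xi_i$, $i\in[N]$, where $\mu\in K\subseteq\mathbb R^n$ and the $\xi_i$ are i.i.d. with law $P$. A possibly randomized adversary $\mathcal C$ knows $\mu$, $P$, the clean data and the estimator. It replaces at most $k$ points, and the result is $X_{1:N}$. For a class $\mathcal P$ of noise laws, put
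$$\mathfrak M(K,\mathcal P)=\inf_{\hat\mu}\ \sup_{\mu\in K,\,P\in\mathcal P,\,\mathcal C}\mathbb E\|\hat\mu(X_{1:N})-\mu\|^2 .$$

**Definition 1.2 (Noise classes).** Fix $p\ge2$ and $\sigma>0$.

- $\mathcal P_p$ consists of the centered laws with $\mathbb E|\langle v,\xi\rangle|^p\le\sigma^p$ for every unit vector $v$.
- $\mathcal P_p^{\rm mix}$ consists of the members of $\mathcal P_p$ of the form $\xi=\tau Z$, where $\tau\ge0$, $\mathbb E\tau^p\le\sigma^p$, and $\mathbb E[e^{\langle v,Z\rangle}\mid\tau]\le e^{\|v\|^2/2}$ for all $v$.
- $\mathcal P_p^{\rm ind}$ consists of the members of $\mathcal P_p$ with independent coordinates.

Every elliptical law in $\mathcal P_p$, such as a multivariate $t$ law, belongs to $\mathcal P_p^{\rm mix}$. To see this, take $Z=AU$ with $\|A\|_{\rm op}=1$ and $U$ uniform on the sphere of radius $\sqrt n$.

### 1.2 Notation

Throughout, $\varepsilon=k/N\in[1/4,1/2)$ and
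$$a=1-2\varepsilon,\qquad m=N-2k,\qquad Q=\sigma a^{-1/p},\qquad N_p=Na^{1+2/p}.$$
Thus $N\sigma^p=mQ^p$ and $N_p/\sigma^2=m/Q^2$. Constants written $C$, $C_i$, $c_0$, or hidden in $\lesssim$ and $\asymp$, depend only on $p$.

The set $K$ is *star-shaped* if it has a center whose segments to all points of $K$ lie in $K$. Its diameter is $d\in[0,\infty]$. It is *solid* if $x\in K$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in K$.

Let $M^{\rm loc}(r)$ be the largest size of an $(r/c)$-separated subset of $K\cap B(\nu,r)$, over $\nu\in K$. Here $c\ge120$ is a fixed, sufficiently large absolute constant. For $N'>0$, put
$$\delta(N')=\sup\{r\ge0:\ N'r^2/\sigma^2\le\log M^{\rm loc}(r)\}.$$

### 1.3 Related Work

Neykov (2023) characterized clean Gaussian rates over convex sets by local entropy. Prasadan and Neykov (2026) treated star-shaped sets with $\varepsilon$ bounded away from $1/2$. For star-shaped $K$ and noise $\mathcal N(0,\sigma^2I_n)$, Peng and Neykov (2026, Theorem 2.1) obtained the rate
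$$\big(\delta(m)^2\vee\sigma^2\varepsilon^2\log(e/a)\big)\wedge d^2\tag{1.1}$$
for all $\varepsilon<1/2$. Hammami (2026) treated anisotropic Gaussian noise on balls in subspaces.

For finite variance, Peng, Prasadan and Neykov (2026) studied star-shaped constraints with $\varepsilon$ below a constant. Near $1/2$, Chen, Narayanan Sridharan and Steurer (2024) identified the contamination error $Q^2$. They attained it efficiently for certifiably bounded moments and large enough samples. That term is therefore not new here. Our subject is the term that depends on $N$ and $K$.

For a single clean observation with polynomial tails, the sparse rate $s(n/s)^{2/p}$ appears in Comminges et al. (2021). Aden-Ali et al. (2026) study sample-size transitions for heavy-tailed estimation in non-Euclidean norms.

Our lower bound builds on the posterior symmetrization of Peng and Neykov. The upper bounds use several established tools:

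- directional medians (Lugosi and Mendelson, 2019; Hammami, 2026);
- estimation by testing (Birgé, 2006);
- bounded influence functions (Catoni, 2012);
- averaging over random directions (Catoni and Giulini, 2017).

### 1.4 Contributions and Organization

We identify the effective sample size $N_p$, show that it is sharp, and show that independence of the coordinates restores $N-2k$ when $N-2k\ge\log n$. We also find the rate for sparse and related constraints at every value of $N-2k$ in our range of $\varepsilon$.

Section 2 states the results, and Section 3 says what remains open. Appendix A collects tools, Appendix B treats the examples, Appendix C proves the lower bounds, and Appendices D–F prove the upper bounds.

## 2 Main Results

**Theorem 2.1 (Minimax rate).** Let $K$ be star-shaped, $p\ge2$ and $\varepsilon\in[1/4,1/2)$. Put
$$\mathfrak R(K)=\Big(\delta\big(N(1-2\varepsilon)^{1+2/p}\big)^2\ \vee\ \frac{\sigma^2}{(1-2\varepsilon)^{2/p}}\Big)\wedge d^2 .$$
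Then
$$\mathfrak M(K,\mathcal P_p)\ \ge\ \mathfrak M(K,\mathcal P_p^{\rm mix})\ \asymp\ \mathfrak R(K).$$
The lower bound holds already for one known, spherically symmetric noise law. Moreover, $\mathfrak M(K,\mathcal P_p)\asymp\mathfrak R(K)$ in each of these cases:

1. $\delta(N_p)\le Q$;
2. $K$ is solid and invariant under permutations of the coordinates, and $N-2k\ge\log n$.

The next theorem removes the condition $N-2k\ge\log n$ from case 2. Let ${\rm dist}_s(x)$ be the distance from $x$ to the set of $s$-sparse vectors. Define
$$\omega(b)=(eb)^{2/(pm)}-1,\qquad {\rm pen}(s)=s\,\omega(n/s),\qquad{\rm pen}(0)=0,$$
$$\mathcal A(K)=\sup_{x\in K}\ \min_{0\le s\le n}\big\{{\rm dist}_s(x)^2+Q^2\,{\rm pen}(s)\big\}.$$

**Theorem 2.2 (Permutation-invariant constraints).** Let $K$ be solid and permutation invariant, $p\ge2$ and $\varepsilon\in[1/4,1/2)$. Then
$$\mathfrak M(K,\mathcal P_p)\asymp\mathcal A(K)\vee(Q^2\wedge d^2).$$

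When $N-2k\ge\log n$, the loss of effective sample size requires dependence between the coordinates of the noise.

**Theorem 2.3 (Independent coordinates).** Let $K$ be star-shaped, $p\ge2$, $\varepsilon\in[1/4,1/2)$ and $N-2k\ge\log n$. Then
$$\mathfrak M(K,\mathcal P_p^{\rm ind})\lesssim\big(\delta(N-2k)^2\vee Q^2\big)\wedge d^2 .$$
The reverse bound holds if $K$ contains an axis-parallel segment of length $Q\wedge d$.

### 2.1 Examples

**Unconstrained case.** For every $N-2k\ge1$,
$$\mathfrak M(\mathbb R^n,\mathcal P_p)\asymp\frac{\sigma^2n}{N(1-2\varepsilon)^{1+2/p}}\vee\frac{\sigma^2}{(1-2\varepsilon)^{2/p}} .$$
Thus the contamination error $Q^2$ is attainable exactly when $N-2k\gtrsim n$. With independent coordinates and $N-2k\ge\log n$, the first term falls to $\sigma^2n/(N-2k)$.

**Euclidean and $\ell_1$ balls.** For a Euclidean ball of radius $R$, the preceding rate is capped at $R^2$. For an $\ell_1$ ball with $N-2k\ge\log n$, the entropy calculation of Peng and Neykov (2026, Section 2.1) applies with $N_p$ in place of $N-2k$.

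**Sparse vectors.** For $K_s=\{x:\|x\|_0\le s\}$ with $1\le s\le n$,
$$\mathfrak M(K_s,\mathcal P_p)\asymp\frac{\sigma^2}{(1-2\varepsilon)^{2/p}}\Big[1+s\Big(\big(en/s\big)^{\frac{2}{p(N-2k)}}-1\Big)\Big].\tag{2.1}$$
When $m\ge\log(en/s)$, the bracket is of order $1+s\log(en/s)/m$. For bounded $m$, it is polynomial in $n/s$. When $p=2$ and $m=1$, even $1$-sparsity does not improve the unconstrained rate.

**Corollary 2.1 (Local entropy does not suffice).** Let $n\to\infty$ and $N-2k=o(\log n)$. The set $K_1$ and a subspace $K'$ of dimension $\lceil\log n\rceil$ have local entropies of the same order at every radius, but
$$\mathfrak M(K_1,\mathcal P_p)/\mathfrak M(K',\mathcal P_p)\to\infty .$$
Also $\mathfrak M(K_1,\mathcal P_p)/\mathfrak R(K_1)\to\infty$, so the order $\log n$ in case 2 of Theorem 2.1 cannot be lowered.

### 2.2 Lower Bound

For a finitely supported prior $\Pi$ on $K$ and a noise law $F$, let $R_m(\Pi,F)$ be the Bayes squared-error risk from $m$ clean observations. The following lemma lowers the sample size to $m$ and raises the noise level from $\sigma$ to order $Q$.

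**Lemma 2.1 (Reduction to the noisiest observations).** Let $F$ be centered, with $\mathbb E_F|\langle v,\zeta\rangle|^p\le Q^p/2$ for all unit $v$. Let $P_F$ be the law that equals $F$ with probability $2a$ and is zero otherwise. Then $P_F\in\mathcal P_p$, and for every $\Pi$,
$$\mathfrak M(K,\{P_F\})\ge R_m(\Pi,F)/4 .$$

A Gaussian $F$ gives the entropy term in Theorem 2.1. For Theorem 2.2, we also use lattice-valued coordinates, whose rare jumps imitate a sparse signal in all $m$ shared observations.

### 2.3 Upper Bound

The error of a directional median is at most the $\lceil m/2\rceil$-th largest absolute value of the projected clean noise. It therefore has about $pm/2$ moments at scale $Q$.

For scale mixtures, conditioning on the scales strengthens this to a sub-Gaussian bound, which can be applied over local packings. For permutation-invariant sets, we fit medians along random sparse directions when $m$ is large, and use coordinatewise order statistics when $m$ is small. For independent coordinates, we clip each coordinate separately and test every possible overlap.

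## 3 Discussion

The effective sample size $N-2k$ in (1.1) extends to heavy-tailed noise with independent coordinates, provided $N-2k\ge\log n$. It does not extend to spherically symmetric noise with the same moments, where a further factor $(1-2\varepsilon)^{2/p}$ is lost.

One case is not settled here. For an arbitrary star-shaped $K$ with $\delta(N_p)>Q$, we have no matching upper bound over the whole class $\mathcal P_p$. Corollary 2.1 shows that a general formula must involve more than local entropy. We do not know whether $\mathfrak R(K)$ is the rate for all such $K$ once $N-2k$ exceeds a power of $\log n$. We also make no claim about computational efficiency.

## Appendix A Testing Framework

### A.1 Useful Properties

We use three facts about a star-shaped $K$ (Peng and Neykov, 2026, Lemma A.1):

- $M^{\rm loc}(r)$ is nonincreasing in $r>0$;
- $M^{\rm loc}(r)\le(1+2c)^n$;
- $K$ contains a segment of length $d/3$, or segments of every length if $d=\infty$.

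A constant estimator in $K$ has risk at most $d^2$, so it suffices to prove the upper bounds without this cap.

Since $2/(pm)\le1$, the function $\omega$ is concave, and $\omega(1/e)=0$. Hence $\omega(b)/(b-1/e)$ is nonincreasing, which gives
$$\frac{\omega(b)}b\ge\frac{\omega(b')}{2b'}\qquad(1\le b\le b').\tag{A.1}$$

Let $\langle v,\xi\rangle_{(l)}$ be the $l$-th largest of $|\langle v,\xi_i\rangle|$, $i\in[N]$. Let ${\rm med}_v$ be the sample median of the $\langle v,X_i\rangle$.

**Lemma A.1.** For $P\in\mathcal P_p$ and $1\le l\le N$,
$$\mathbb E\,\langle v,\xi\rangle_{(l)}^{\,pl}\le(em/l)^l\,(Q\|v\|)^{pl}.$$
For every adversary, $|{\rm med}_v-\langle v,\mu\rangle|\le\langle v,\xi\rangle_{(\lceil m/2\rceil)}$.

*Proof.* We have $\langle v,\xi\rangle_{(l)}^{pl}\le\sum_{|S|=l}\prod_{i\in S}|\langle v,\xi_i\rangle|^p$. Take expectations, and use $\binom Nl\le(eN/l)^l$ and $N\sigma^p=mQ^p$. This step does not use centering.

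At least $N/2$ observations lie weakly on each side of the median. At least $N/2-k=m/2$ of those on each side are uncorrupted, which proves the second claim. ∎

### A.2 The Estimator

Fix $r>0$ and a countable dense subset $K_0$ of $K$. Call $t\in\{r,2r,4r,\dots\}$ a *scale*. For each scale, choose a maximal $(t/40)$-separated set $\mathcal N_t\subseteq K$, and put
$$W(\nu,t)=\{y-y':\ y\ne y'\in\mathcal N_t\cap B(\nu,3t)\}.$$
Since $c\ge120$, we have $|W(\nu,t)|\le M^{\rm loc}(r)^2$. Taking nearest net points shows that, for $\nu,\nu'\in K$,
$$t\le\|\nu'-\nu\|<2t\ \Longrightarrow\ \|w-(\nu'-\nu)\|\le t/20\ \text{ for some }w\in W(\nu,t)\cap W(\nu',t).\tag{A.2}$$

**Lemma A.2.** Suppose a measurable rule declares each $\nu\in K_0$ to pass or fail at each scale. Suppose that two points at distance in $[t,2t)$ never both pass at scale $t$. Then there is an estimator such that, for every $\nu_0\in K_0$,
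$$\|\hat\mu-\nu_0\|^2\le r^2+4\sum_t t^2\,\mathbb 1\{\nu_0\text{ fails at scale }t\}.$$

*Proof.* Let $t(\nu)$ be the least scale from which $\nu$ passes at every scale, or $\infty$ if there is none. Let $\hat\mu$ be the first minimizer of $t(\nu)$ in an enumeration of $K_0$.

If $\|\hat\mu-\nu_0\|\ge t(\nu_0)$, both points pass at the scale of their distance, which is impossible. Finally, $t(\nu_0)^2$ is at most the stated right-hand side. ∎

## Appendix B Proof of Examples

Letting the $s$ nonzero entries of $x$ grow gives $\mathcal A(K_s)=Q^2\min_{s'\ge s}{\rm pen}(s')$. By (A.1), this is of order $Q^2{\rm pen}(s)$, which proves (2.1).

The case $s=n$ gives the unconstrained rate, since ${\rm pen}(n)\asymp n/m$. For a Euclidean ball, the upper bound follows from this rate and the diameter cap. The lower bound follows from Theorem 2.1, since $\log M^{\rm loc}(r)\asymp n$ for $0<r\le R$.

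For Corollary 2.1, both sets have local entropy of order $\log n$ at every radius. Projecting the data onto $K'$ shows that its risk is $O(Q^2(1+(\log n)/m))$, and $\mathfrak R(K_1)$ has this order too. By (2.1), the risk of $K_1$ is of order $Q^2\exp(2(\log n)/(pm))$. Both ratios diverge as $(\log n)/m\to\infty$. ∎

## Appendix C Proof of Lower Bounds

**Lemma C.1.** Let $(\mu,\tilde X)$ and $(\mu',\tilde X')$ be jointly defined, with $\mu,\mu'$ taking finitely many values in $K$. Suppose each sample, given its own mean, follows the clean model with noise $P$. Then
$$\mathfrak M(K,\{P\})\ge\tfrac14\,\mathbb E\big[\|\mu-\mu'\|^2\,\mathbb 1\{\tilde X_i=\tilde X_i'\text{ for at least }m\text{ indices}\}\big].$$

*Proof.* On the indicated event, the samples differ in at most $2k$ places. Both can therefore be changed into one common sample by at most $k$ replacements each. Off the event, leave both unchanged.

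The conditional law of each output, given its own mean and clean sample, is an admissible adversary. On the event, the two squared errors sum to at least $\|\mu-\mu'\|^2/2$. Averaging the two risks proves the claim. ∎

We also use the fact that a binomial variable with integer mean has that mean as a median. Thus
$$\mathbb P({\rm Binomial}(N,a')\ge m)\ge1/2\qquad\text{for }a'\in[a,1].\tag{C.1}$$

**Proof of Lemma 2.1.** We have $2a\le1$, and the directional $p$-th moments of $P_F$ are at most $aQ^p=\sigma^p$.

Draw $\mu\sim\Pi$ and put $\tilde X_i=\mu+I_i\zeta_i$, where the $I_i\sim{\rm Bernoulli}(2a)$ and $\zeta_i\sim F$ are independent. If fewer than $m$ labels $I_i$ equal one, set $(\mu',\tilde X')=(\mu,\tilde X)$.

Otherwise, let $S$ be the first $m$ indices with $I_i=1$. Draw $\mu'$ from the posterior given $\tilde X_S$ in the model with noise $F$. Set $\tilde X'_S=\tilde X_S$. For $i\notin S$, set $\tilde X_i'=\mu'+I_i\zeta_i'$ with fresh $\zeta_i'\sim F$.

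Given the labels, the two pairs have the same law. In the second case, $\mu$ and $\mu'$ are independent posterior draws, so the conditional mean of $\|\mu-\mu'\|^2$ given the labels is $2R_m(\Pi,F)$. Now apply (C.1) and Lemma C.1. ∎

**Lower bound in Theorem 2.1.** Take $F=\mathcal N(0,\gamma^2I_n)$ with $\gamma^2=Q^2/(2p)$. A standard normal variable has $L_p$ norm at most $\sqrt p$. Hence $F$ satisfies Lemma 2.1, and $P_F\in\mathcal P_p^{\rm mix}$.

*Contamination component.* Choose two points of $K$ at distance $h=\gamma\wedge(d/3)$. The corresponding translates of $P_F$ have common mass at least $2a\cdot2\Phi(-1/2)\ge a$, where $\Phi$ is the standard normal distribution function. Couple the observations maximally and independently. Then (C.1) and Lemma C.1 give a risk of at least $h^2/8\gtrsim Q^2\wedge d^2$.

*Entropy component.* By the previous bound, we may assume $\delta(N_p)>4Q$. Choose $r>\delta(N_p)/2$ such that $M=M^{\rm loc}(r)$ satisfies $\log M\ge mr^2/Q^2>4$.

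Contract a local packing of size $M$ toward the center of $K$ by the factor $\kappa=1/(2\sqrt p)$. Let $\Pi$ be uniform on the result. Its support is $(\kappa r/c)$-separated and lies in a ball of radius $\kappa r$. The mutual information between the mean and $m$ observations is therefore at most
$$\frac{m\kappa^2r^2}{2\gamma^2}\le\tfrac14\log M .$$
By Fano's inequality, every decoder errs with probability at least $1/2$. Hence $R_m(\Pi,F)\ge\frac12(\kappa r/(2c))^2$, and Lemma 2.1 finishes the proof. ∎

For Theorem 2.2, we rescale so that $Q=1$.

**Lemma C.2 (Hiding one coordinate).** There is $c_0\in(0,1]$ with the following property. For each integer $b\ge1$ and each $h$ with $0<h^2\le c_0\omega(b)$, there is a symmetric real variable $\zeta$ with $\|\zeta\|_{L_p}\le(2p)^{-1/2}$ such that
$$R_m\big({\rm Unif}\{\pm he_1,\dots,\pm he_b\},\ {\rm Law}(\zeta)^{\otimes b}\big)\ge h^2/16 .$$
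If $b\le e^m$, one can take $\zeta\sim\mathcal N(0,1/(2p^2))$.

*Proof.* Let $\mathcal L_\theta$ be the likelihood ratio of $m$ observations with mean $\theta$ against mean zero. Suppose $\mathbb E_0\mathcal L_\theta^2\le3b/2$ for each of the $2b$ means. A decoder with decision regions $E_\theta$ then succeeds with probability at most
$$\frac1{2b}\sum_\theta\sqrt{\tfrac{3b}2\,\mathbb P_0(E_\theta)}\le\frac{\sqrt3}2 .$$
The means are $\sqrt2h$-separated, so the Bayes risk is at least $(1-\sqrt3/2)h^2/2\ge h^2/16$. It remains to bound the second moment.

If $b\le e^m$, use the stated Gaussian. Then $\mathbb E_0\mathcal L_\theta^2=\exp(2p^2mh^2)$ and $\omega(b)\lesssim\log(3b/2)/m$, so a small $c_0$ suffices.

If $b>e^m$, let $\mathbb P(\zeta=hz)\propto b^{-|z|/m}$ for $z\in\mathbb Z$. Then $\mathcal L_\theta\le b$, so $\mathbb E_0\mathcal L_\theta^2\le b$. Also $\mathbb E|\zeta|^p\lesssim h^pb^{-1/m}$ and $\omega(b)\le eb^{2/(pm)}$. A small $c_0$ gives the required moment bound. ∎

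**Lower bound in Theorem 2.2.** The term $Q^2\wedge d^2$ was obtained above. Fix $x\in K$. For $1\le s\le n$, put $\omega_s=\omega(n/s)$ and $T_s=\sum_j(x_j^2\wedge\omega_s)$. We first show that
$$\mathfrak M(K,\mathcal P_p)\gtrsim T_s\wedge{\rm pen}(s).\tag{C.2}$$

Choose $y$ with $y_j^2\le x_j^2\wedge\omega_s$ and $\|y\|^2=T_s\wedge{\rm pen}(s)$. For $y_j\ne0$, put $\beta_j=ny_j^2/{\rm pen}(s)$ and $b_j=\lceil\beta_j\rceil$. Then $\beta_j\le n/s$, $b_j\le n$ and $\sum_jb_j\le2n$. By (A.1),
$$\omega(b_j)\ge\omega(\beta_j\vee1)\ge y_j^2/2 .$$

Group these indices greedily so that each group has $\sum b_j\le n$. Two consecutive groups have total size greater than $n$, so there are at most three groups. One group therefore carries at least $\|y\|^2/3$.

Give each $j$ in this group its own block of $b_j$ coordinates. Apply Lemma C.2 independently on the blocks, with $h^2=c_0y_j^2/2$. On unused coordinates, take mean zero and noise $\mathcal N(0,1/(2p^2))$.

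The resulting prior is supported on $K$, because $K$ is solid and permutation invariant. The noise vector has independent symmetric coordinates. For unit $v$, the Khintchine and Minkowski inequalities give
$$\|\langle v,\zeta\rangle\|_{L_p}\le\sqrt p\,\max_j\|\zeta_j\|_{L_p}\le2^{-1/2}.$$
The Bayes risks of the independent blocks add, so Lemma 2.1 proves (C.2).

Now let $s$ be the largest index with $T_s\ge{\rm pen}(s)$, or $s=0$ if there is none. By (C.2), the risk is at least a constant times ${\rm pen}(s)$.

If $s=n$, then ${\rm dist}_s(x)=0$. If $s<n$, then $T_{s+1}<(s+1)\omega_{s+1}$, so at most $s$ coordinates satisfy $x_j^2\ge\omega_{s+1}$. Hence ${\rm dist}_s(x)^2\le T_{s+1}$, which is at most a constant times the risk by (C.2) at $s+1$. Taking the supremum over $x$ gives the lower bound $\mathcal A(K)$. ∎

If $m\ge\log n$, every block in this construction is Gaussian, so $P_F\in\mathcal P_p^{\rm mix}$. We have therefore also shown that
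$$\mathcal A(K)\lesssim\mathfrak M(K,\mathcal P_p^{\rm mix})\qquad\text{when }m\ge\log n.\tag{C.3}$$

**Lower bound in Theorem 2.3.** The law $\mathcal N(0,\sigma^2I_n/p)$ belongs to $\mathcal P_p^{\rm ind}$. Thus (1.1) gives a lower bound of order $\delta(pm)^2\wedge d^2$. Monotonicity of $M^{\rm loc}$ gives $\delta(pm)\ge\delta(m)/\sqrt p$.

Next, take $\mu,\mu+he_j\in K$ with $h=Q\wedge d$. Let the noise equal $\pm he_j/2$ with probability $a$ each, and zero otherwise. This law belongs to $\mathcal P_p^{\rm ind}$, and both translates put mass $a$ at the midpoint. By (C.1) and Lemma C.1, the risk is at least $h^2/8$. ∎

## Appendix D Upper Bounds for Star-Shaped Sets

We prove the upper bounds in Theorem 2.1. Set $r=2(\delta(N_p)\vee Q)$. Declare that $\nu$ passes at scale $t$ if
$$|{\rm med}_v-\langle v,\nu\rangle|\le t/4\qquad\text{for all }v=w/\|w\|,\ w\in W(\nu,t).$$
The vector $w$ in (A.2) gives $\langle v,\nu'-\nu\rangle\ge9t/10$, so Lemma A.2 applies.

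Choose $\nu_0\in K_0$ within $r/8$ of $\mu$. By Lemma A.1, failure of $\nu_0$ at scale $t$ implies
$$\langle v,\xi\rangle_{(\lceil m/2\rceil)}>t/8\tag{D.1}$$
for one of at most $M^{\rm loc}(r)^2$ fixed unit vectors $v$.

**Scale mixtures.** Condition on $\tau_1,\dots,\tau_N$, and put $T^p=m^{-1}\sum_i\tau_i^p$. Then $\mathbb ET^2\le Q^2$. If $T=0$, (D.1) never occurs, so assume $T>0$.

Fewer than $m/4$ indices have $\tau_i>2T$. For every other index and every $x>0$,
$$\mathbb P(|\langle v,\xi_i\rangle|>x\mid\tau)\le2e^{-x^2/(2\tau_i^2)}\le C(\tau_i/x)^pe^{-x^2/(16T^2)} .$$
These probabilities sum to at most $\Sigma_x=Cm(T/x)^pe^{-x^2/(16T^2)}$.

The event $\langle v,\xi\rangle_{(\lceil m/2\rceil)}>x$ requires at least $l=\lceil m/4\rceil$ of these conditionally independent exceedances. For $x\ge C_1T$, its conditional probability is at most
$$(e\Sigma_x/l)^l\le e^{-mx^2/(64T^2)}.$$

Put $H=mr^2/Q^2\ge4$, so that $\log M^{\rm loc}(r)\le H$. Let $t_0=C_2r(1\vee T/Q)$ with $C_2$ large. At each scale $t\ge t_0$, the conditional probability of (D.1) for some $v$ is at most
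$$\exp\Big(2H-\frac{Ht^2Q^2}{2^{12}r^2T^2}\Big)\le e^{-(t/t_0)^2}.$$
Lemma A.2 bounds the risk by $C\,\mathbb Et_0^2\lesssim r^2$.

**Case 1.** If $\delta(N_p)\le Q$, then $r=2Q$. Monotonicity, applied to radii decreasing to $Q$, gives $\log M^{\rm loc}(r)\le m$.

Suppose $m\ge3$, so that $q=p\lceil m/2\rceil\ge4$. Lemma A.1 and Markov's inequality bound the failure probability at scale $t$ by
$$1\wedge e^{2m}(2e)^{\lceil m/2\rceil}(8Q/t)^q\le(CQ/t)^4 .$$
Lemma A.2 then gives risk $O(Q^2)$.

If $m\le2$, then $d<6Q$. Otherwise $K$ would contain a segment of length $2Q$, giving $M^{\rm loc}(2Q)\ge c>e^2$. So the diameter bound suffices.

**Case 2.** Combine Theorem 2.2, whose upper bound is proved next, with (C.3) and the bound for scale mixtures. ∎

## Appendix E Upper Bound for Permutation-Invariant Sets

Rescale so that $Q=1$, and write $\mathcal A=\mathcal A(K)$. Let $s$ be the largest index with ${\rm pen}(s)\le\mathcal A$. For each $x\in K$, the minimizing index in the definition of $\mathcal A$ is at most $s$. Hence
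$${\rm dist}_s(x)^2\le\mathcal A\qquad\text{for all }x\in K.$$
If $s=0$, the zero estimator suffices. Otherwise put $\Lambda=\log(en/s)$. We show that the risk is $O(1+\mathcal A+{\rm pen}(s))$.

### E.1 The Case $m\ge\Lambda$

Put $u=(2s)\wedge n$, $\ell=u\wedge\lfloor m/\Lambda\rfloor$ and $q=p\lceil m/2\rceil$. Then $1\le\ell\le m\le q$.

Let $v$ be standard Gaussian on a uniformly random $\ell$-subset $J$ of the coordinates, and zero elsewhere. Define
$$D(\nu)=\big(\mathbb E_v|\langle v,\nu\rangle-{\rm med}_v|^q\big)^{1/q}.$$
Choose $\hat\mu$ from a countable dense subset of $K$ so that $D(\hat\mu)\le\inf_KD+1$. Then $\Delta=\hat\mu-\mu$ satisfies
$$(\mathbb E_v|\langle v,\Delta\rangle|^q)^{1/q}\le2D(\mu)+1.$$
By Lemma A.1, $\mathbb ED(\mu)^q\le(2e)^{\lceil m/2\rceil}\mathbb E\|v\|^q$. Hence $\mathbb ED(\mu)^2\lesssim\ell+q\lesssim q$.

Let $U$ index the $u$ largest coordinates of $\Delta$ in absolute value. Then
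$$\mathbb P(J\subseteq U)=\binom u\ell\Big/\binom n\ell\ge\Big(\frac u{en}\Big)^\ell\ge e^{-q}.$$
Given this event, $\|\Delta_J\|^2$ has mean $(\ell/u)\|\Delta_U\|^2$. Gaussian moments and Jensen's inequality therefore give
$$(\mathbb E_v|\langle v,\Delta\rangle|^q)^{2/q}\gtrsim q\,(\ell/u)\|\Delta_U\|^2 .$$
It follows that
$$\mathbb E\|\Delta_U\|^2\lesssim u/\ell\lesssim1+s\Lambda/m\lesssim1+{\rm pen}(s).$$
Finally, $\|\Delta_{U^c}\|\le{\rm dist}_s(\hat\mu)+{\rm dist}_s(\mu)\le2\sqrt{\mathcal A}$.

### E.2 The Case $m<\Lambda$

Medians would lose up to a factor of two in the exponent of $n/s$, so we split the overlap unevenly. Put
$$g=\lceil m^2/(2\Lambda)\rceil,\qquad l=m+1-g .$$
Then $1\le g\le m$, and
$$l>m/2,\qquad m/g\le2\Lambda/m,\qquad\Lambda/l\le\Lambda/m+1.\tag{E.1}$$

A *candidate* is a triple $(\nu,U,G)$, where $U\subseteq[n]$ has size $s$, $\|\nu_{U^c}\|^2\le\mathcal A$, and $G\subseteq[N]$ has size $N-k$. Let $z_{j,h}$ be the $h$-th largest of $|X_{ij}-\nu_j|$, $i\in G$. The cost of the candidate is
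$$D=\Big(\sum_{j\in U}z_{j,g}^2\Big)^{1/2}+\max_{|J|=s}\Big(\sum_{j\in J}z_{j,l}^2\Big)^{1/2}.$$
This is continuous in $\nu$. From a countable dense family of candidates, choose one whose cost is within $1$ of the infimum, and output its $\nu$.

Consider two candidates, the second marked by primes. Their index sets share at least $m$ elements, and $(g-1)+(l-1)<m$. So for each $j$, some shared index $i$ satisfies both $|X_{ij}-\nu_j|\le z_{j,g}$ and $|X_{ij}-\nu_j'|\le z'_{j,l}$. Hence $|\nu_j-\nu_j'|\le z_{j,g}+z'_{j,l}$.

Use this bound on $U$, and the bound with the roles reversed on $U'$. This gives
$$\|\nu-\nu'\|\le D+D'+2\sqrt{\mathcal A}.$$

It remains to bound the cost of the true candidate. It consists of $\mu$, the indices of its $s$ largest coordinates in absolute value, and $N-k$ uncorrupted indices. For this candidate, $z_{j,h}\le\langle e_j,\xi\rangle_{(h)}$. Lemma A.1 and (E.1) give
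$$\mathbb E\sum_{j\in U}z_{j,g}^2\le s(em/g)^{2/p}\lesssim se^{2\Lambda/(pm)} .$$
Together with the Hölder and Jensen inequalities, they also give
$$\mathbb E\max_{|J|=s}\sum_{j\in J}z_{j,l}^2\le s^{1-\frac2{pl}}\Big(\sum_j\mathbb Ez_{j,l}^{pl}\Big)^{\frac2{pl}}\lesssim s(n/s)^{\frac2{pl}}\lesssim se^{2\Lambda/(pm)} .$$
Since $\Lambda>m$, both bounds are $O({\rm pen}(s))$. This completes the proof of Theorem 2.2. ∎

## Appendix F Upper Bound for Independent Coordinates

Rescale so that $\sigma=1$. Then $Q\ge1$ and $\binom Nm\le(eQ^p)^m$.

If $m\le3$, then $n\le e^3$, and the unconstrained rate is $O(Q^2)$. So assume $m\ge4$, and put $l=\lceil m/3\rceil\ge2$. Set
$$L=100,\qquad\lambda=1/(2L^2),\qquad r_0=2(\delta(m)\vee Q),\qquad r=C_3r_0,$$
where $C_3\ge10^3$ is large.

**The test.** Let $\phi$ be clipping to $[-1,1]$. Let $\bar w$ denote $w$ clipped coordinatewise to $[-2L,2L]$. For $|S|=m$, let $z_j(\nu,S)$ be the $l$-th largest of $|X_{ij}-\nu_j|$, $i\in S$. Define
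$$\Gamma(\nu,S)=\sum_jz_j^2\,\mathbb 1\{z_j>L\},\qquad\Psi(\nu,S,w)=\sum_{i\in S}\sum_j\phi\big(\lambda\bar w_j(X_{ij}-\nu_j)\big).$$
Declare that $\nu$ passes at scale $t$ if some $G\subseteq[N]$ of size $N-k$ satisfies
$$\Gamma(\nu,S)\le t^2/3200,\qquad|\Psi(\nu,S,w)|\le\lambda mt^2/11\tag{F.1}$$
for all $m$-subsets $S\subseteq G$ and all $w\in W(\nu,t)$.

**Two distant points cannot both pass.** Suppose that $\nu$ and $\nu'$ both pass at scale $t$, and that $\Delta=\nu'-\nu$ has norm in $[t,2t)$. Choose $S$ in the intersection of their index sets, and choose $w$ as in (A.2).

For each $j$, more than $m/3$ indices of $S$ satisfy both $|X_{ij}-\nu_j|\le z_j$ and $|X_{ij}-\nu_j'|\le z_j'$. In particular, $|\Delta_j|\le z_j+z_j'$.

Let $J=\{j:z_j\vee z_j'>L\}$. By (F.1), $\|\Delta_J\|^2\le t^2/400$. Outside $J$, we have $|\Delta_j|\le2L$. Hence
$$\|\bar w-\Delta\|\le\|w-\Delta\|+\|\Delta_J\|\le t/10 .$$

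The function $\phi$ is nondecreasing, is $1$-Lipschitz, and is the identity on $[-1,1]$. Therefore
$$\Psi(\nu,S,w)-\Psi(\nu',S,w)=\lambda m\sum_j\kappa_j\bar w_j\Delta_j,$$
where $\kappa_j\in[0,1]$, and $\kappa_j\ge1/3$ for $j\notin J$. This difference is at least
$$\lambda m\big(\tfrac13\|\Delta_{J^c}\|^2-\tfrac t{10}\|\Delta\|\big)\ge\lambda mt^2/5,$$
contradicting (F.1). So Lemma A.2 applies.

Choose $\nu_0\in K_0$ within distance $1$ of $\mu$. Since $G$ may consist of uncorrupted indices, it suffices to control (F.1) on the clean sample, over all $m$-subsets of $[N]$. The variables $\zeta_{ij}=\tilde X_{ij}-\nu_{0,j}$ are independent, with $\|\zeta_{ij}\|_{L_p}\le2$ and $\|\mathbb E\zeta_i\|\le1$.

**The clipped sums.** We have $e^{\phi(x)}\le1+x+x^2$ for all real $x$, and $\|\bar w\|\le6t$. Thus
$$\mathbb Ee^{\pm\Psi}\le\exp(6\lambda mt+144\lambda^2mt^2)\le e^{\lambda mt^2/22}.$$
The number of pairs $(S,w)$ is at most $(eQ^p)^me^{2mr_0^2}\le e^{Cmr_0^2}$.

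For large $C_3$, the second condition in (F.1) therefore fails at scale $t$ with probability at most $2e^{-\lambda t^2/44}$. Its total expected contribution in Lemma A.2 is $O(1)$.

**The large coordinates.** The first condition in (F.1) contributes $O(\max_S\Gamma(\nu_0,S))$ to the sum in Lemma A.2. Put
$$V=\max_S\sum_j\log^+(ez_j/L),\qquad Z=LQ\vee\max_{S,j}z_j .$$

For fixed $S$, the $z_j$ are independent and $\mathbb Ez_j^{pl}\le\binom ml2^{pl}\le2^m2^{pl}$. Since $n\le e^m$ and $pl\ge2m/3$,
$$\mathbb Ee^{plV}\le(eQ^p)^m\big(1+2^m(2e/L)^{pl}\big)^n\le e\,(eQ^p)^m .$$
Markov's inequality gives $\|V\|_{L_2}\lesssim\log(eQ)$.

Next, apply the moment bound of Lemma A.1 to each coordinate of $\zeta$. Since $pl\ge4$, it gives $\|Z\|_{L_4}\lesssim n^{1/(pl)}Q\lesssim Q$.

The function $z\mapsto z^2/\log(ez/L)$ increases on $[L,\infty)$. Consequently,
$$\max_S\Gamma(\nu_0,S)\le\frac{VZ^2}{\log(eZ/L)}\le\frac{VZ^2}{\log(eQ)} .$$
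By the Cauchy–Schwarz inequality, this has expectation $O(Q^2)$. Lemma A.2 now gives risk $O(r^2)=O(\delta(m)^2\vee Q^2)$, which proves Theorem 2.3. ∎
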